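# On the Efficiency of the Two-Way Clustered Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang and Sasaki (2023) show that the mean of a two-way clustered array is asymptotically gaussian when there are many interactive factors. We ask whether it is then also a good estimator, and find that it is not. We construct an estimator whose mean squared error is at most $1+o(1)$ times that of the sample mean, uniformly over all two-way clustered arrays with a finite variance. In the gaussian many-factor model, it is less than one tenth of that of the sample mean. We also characterize the largest gain compatible with this uniform guarantee. With equal loadings, it is a universal factor between 10 and 20 when the number of factors diverges more slowly than the number of clusters, and there is no gain when it diverges faster. Under three-way clustering, the gain is unbounded.

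## 1 Introduction

Work on two-way clustering is mostly concerned with how to measure the error of a sample mean. The two-way cluster-robust (TWCR) standard errors of Cameron, Gelbach and Miller (2011) and Thompson (2011) are used together with a gaussian approximation, which Menzel (2021) shows can fail. Chiang and Sasaki (2023) identify a regime in which it is restored: even a completely degenerate array has an asymptotically gaussian mean if the interaction is spread over many factors.

In that regime the sample mean is unbiased and asymptotically gaussian, and the model is nonparametric. One would expect it to be efficient. For an i.i.d. sample from a fixed distribution, a scalar estimator that beats the mean at one distribution must lose at nearby ones (Hájek, 1972). Gains without such losses require at least three parameters of interest (Stein, 1956).

This paper asks whether the same holds in the many-factor regime, and shows that it does not. More than 90% of the mean squared error can be removed at no asymptotic cost under any other data generating process (DGP). The guarantee needs no factor structure, no moments beyond the second, and no restriction on the relative numbers of rows and columns. We prove a matching lower bound for the best estimator of this kind. We also show that no such bound exists under three-way clustering.

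**Relation to the Literature:** Davezies, D'Haultfœuille and Guyonvarch (2021, 2025), Menzel (2021), and Hounyo and Lin (2026) develop inference centered at the sample mean. The last paper uses the singular values of the demeaned array to estimate a variance component. Hounyo, Lin, Song and Wang (2026) change the estimator, accepting a larger variance in return for uniformly exact inference. Their efficiency benchmark is the sample mean, which is the best linear unbiased estimator. We know of no earlier estimator that improves on this benchmark uniformly.

Several of our tools are borrowed. Truncating an unbiased estimator of a noncentrality parameter is classical (see Saxena and Alam, 1982). Linear combinations of nonnegative means are studied by Kubokawa and Strawderman (2011). Our limit problem is of the type posed by Bickel (1983), and our numerical lower bound is in the spirit of Brown and Low (1996). We estimate factors by a skeleton approximation (Goreinov, Tyrtyshnikov and Zamarashkin, 1997), and we use the random-sign priors of minimax testing (Ingster and Suslina, 2003).

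## 2 When Can We Beat the Sample Mean?

We begin informally. Let $n=N\wedge T$, let $\hat\theta$ be the average of the $N\times T$ array, and consider
$$D_{it}=\theta+J^{-1/2}\sum_{j=1}^J\alpha_{ij}\gamma_{tj}\tag{2.1}$$
with independent standard normal factors.

A researcher cannot assume that the factors have mean zero. Put $X=J^{-1/4}\sqrt N\bar\alpha$ and $Y=J^{-1/4}\sqrt T\bar\gamma$, and allow them to have means $\mu$ and $\nu$. Then
$$\sqrt{NT}(\hat\theta-E[D_{it}])=X'Y-\mu'\nu=(H_1-u_1)-(H_2-u_2),$$
where $H_1,H_2=\frac14|X\pm Y|^2-\frac12\sqrt J$ and $u_1,u_2=\frac14|\mu\pm\nu|^2$.

For large $J$ and small means, $H_1$ and $H_2$ are nearly independent gaussians. This explains the central limit theorem. However, their means $u_1$ and $u_2$ are nonnegative, and the sample mean ignores this fact. If $J$ is small relative to $n$, the factors can be learned and $H_1,H_2$ become observable. A low value of either one then reveals part of the sampling error. Table 1 summarizes the consequences.

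| DGP | Smallest attainable MSE, relative to the sample mean |
|---|---|
| I.i.d. gaussian cells | $1$ |
| Model (2.1), $J/n\to\infty$ | $1$ |
| Model (2.1), $J\to\infty$, $J/n\to0$ | $\rho^*\in(0.051,\,0.094)$ |
| A three-way gaussian factor model | $0$ |

Table 1: Limits for location equivariant estimators that are asymptotically never worse than the sample mean.

## 3 The Main Result

Let $D_{it}=f_{NT}(\alpha_i,\gamma_t,\varepsilon_{it})$, where the three families of latent variables are i.i.d. and mutually independent. Let $\mathcal P_{NT}$ be the set of all such laws with $0<Var(D_{11})<\infty$. Limits are taken along any sequence with $n=N\wedge T\to\infty$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm.

Put $\theta=E[D_{it}]$, $a_i=E[D_{it}|\alpha_i]-\theta$, $b_t=E[D_{it}|\gamma_t]-\theta$, and $e_{it}=D_{it}-\theta-a_i-b_t$. These terms are uncorrelated, so
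$$\sigma^2:=NT\,Var(\hat\theta)=TE[a_1^2]+NE[b_1^2]+E[e_{11}^2].\tag{3.1}$$
The relative risk of an estimator is $RR(\tilde\theta,P)=E_P[(\tilde\theta-\theta)^2]/Var_P(\hat\theta)$. We call a sequence of estimators **safe** if it is location equivariant and
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{NT}}RR(\tilde\theta,P)\le1.$$
The supremum is inside the limit, which excludes superefficient estimators of the Hodges type.

The answer to our question is expressed through a two-dimensional problem. For $Z\sim N(0,I_2)$ and a Borel function $g:\mathbb R^2\to\mathbb R$, define
$$R(g,u)=E\big[(Z_1-Z_2+g(u+Z))^2\big],\qquad \rho(g)=R(g,0)/2.$$
Call $g$ *feasible* if $R(g,u)\le2$ for all $u\in[0,\infty)^2$, and let $\rho^*$ be the infimum of $\rho(g)$ over feasible $g$. Call $g$ *regular* if it is Lipschitz and $g(x)=g(x_1\wedge c_g,x_2\wedge c_g)$ for some $c_g\ge0$.

**Lemma 1** (The Limit Problem). *Let $c=0.8399\ldots$ be the positive solution of $(1-c^2)\Phi(c)=c\Phi'(c)$, where $\Phi$ is the standard normal distribution function. Then*
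$$g_0(x)=(c-x_1)_+-(c-x_2)_+$$
*is regular and feasible, and $0.051<\rho^*\le\rho(g_0)<0.094$.*

The number $c$ is also the optimal stopping constant of Shepp (1969).

We now define the estimator. It uses a regular $g$, an integer $m$, and two positive numbers $\eta$ and $\delta$. Put $N'=N-m$, $T'=T-m$, $\Pi=I_m-\mathbf 1\mathbf 1'/m$, and $\chi(v)=\min\{1,(2-v)_+\}$.

1. **Pilot.** Let $M=m^{-1}\Pi(D_{it})_{i,t\le m}\Pi$ and $s=\|M\|_F$. Let $USV'$ be the part of the singular value decomposition of $M/s$ with singular values above $\eta$. Put $\tau=\|S\|_F/\sqrt2$. If $s=0$ or nothing is retained, report $\hat\theta$.

2. **Factors.** For $i,t>m$, let
$$x_i^0=\frac{S^{-1/2}V'(D_{i1},\dots,D_{im})'}{s\sqrt m},\qquad y_t^0=\frac{S^{-1/2}U'(D_{1t},\dots,D_{mt})'}{s\sqrt m}.$$
Let $x_i=x_i^01\{|x_i^0|^2\le\delta^2\sqrt n\}$, and define $y_t$ likewise. Denote their sample means by $\bar x,\bar y$ and their unbiased sample covariances by $\hat\Sigma_x,\hat\Sigma_y$. Define $H=(H_1,H_2)$ by
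$$H_1,H_2=\tfrac14\big(|\sqrt{N'}\bar x\pm\sqrt{T'}\bar y|^2-\operatorname{tr}\hat\Sigma_x-\operatorname{tr}\hat\Sigma_y\big).$$

3. **Validation.** Let
$$\hat\beta=\frac{\sum_{i,t>m}D_{it}(x_i-\bar x)'(y_t-\bar y)}{s(N'-1)(T'-1)},$$
$$\hat\Delta=\|S\|+\|\hat\Sigma_x-S\|_F+\|\hat\Sigma_y-S\|_F+|\hat\beta-2\tau^2|.$$

4. **Correction.** Report
$$\tilde\theta_g=\hat\theta+\frac{s\tau}{\sqrt{NT}}\,\chi(\hat\Delta/\delta)\,g(H/\tau).$$

The estimator is location equivariant because $U'\mathbf 1=V'\mathbf 1=0$. Step 3 checks out of sample that the estimated factors behave like many genuine factors. This is why the uniform guarantee will not depend on the quality of the pilot.

We evaluate the gain in the following model.

**Assumption 1.** $D_{it}=\theta+\sum_{j\ge1}\lambda_j\alpha_{ij}\gamma_{tj}+\phi\varepsilon_{it}$, with independent standard normal latent variables. The coefficients may depend on $(N,T)$, and satisfy $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_j\lambda_j^2+\phi^2=1$. Moreover:

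(i) $\lambda_1\to0$.

(ii) With $\lambda_0=\infty$, there is $K=K_{NT}\ge0$ such that $\sqrt n\lambda_K\to\infty$, $\sqrt n\lambda_{K+1}\to0$, and $\kappa_n:=\sum_{j=1}^K\lambda_j^2\to\kappa$.

For $\phi=0$, part (i) is equivalent to $\sum_j\lambda_j^4\to0$, the condition for gaussianity in Example 1 of Chiang and Sasaki (2023). Part (ii) separates strong factors, which can be learned, from weak ones. The number $\kappa$ is the variance share of the strong factors.

**Theorem 1** (A Uniform Improvement). *Let $g$ be regular, $m\to\infty$, $m/n\to0$, and $\delta\to0$.*

*(i) For any choice of $\eta$,*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_{NT}}RR(\tilde\theta_g,P)\le\max\Big\{1,\ \sup_{u\ge0}R(g,u)/2\Big\}.$$
*In particular, $\tilde\theta_{g_0}$ is safe.*

*(ii) Suppose that $P_{NT}$ satisfies Assumption 1 with $\kappa>0$, and that*
$$m^{-1/2}\ll\eta\ll\lambda_K,\qquad \delta\gg\lambda_1+(m\lambda_K^2)^{-1/12}.\tag{3.2}$$
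*Then $RR(\tilde\theta_g,P_{NT})\to1-\kappa+\kappa\rho(g)$.*

Assumption 1 with $\kappa>0$ guarantees that (3.2) can be met. The single choice $m=\lfloor n/\log n\rfloor$, $\eta=n^{-1/2}\log n$, $\delta=1/\log\log n$ works whenever $\lambda_1\le1/\log n$ and $\lambda_K\ge n^{-1/2}\log^2n$.

**Theorem 2** (The Sharp Efficiency Bound). *If $P_{NT}$ satisfies Assumption 1, then every safe estimator satisfies*
$$\liminf_{n\to\infty}RR(\tilde\theta,P_{NT})\ge1-\kappa+\kappa\rho^*,$$
*and there is a safe estimator whose relative risk converges to this bound.*

**Example 1.** In model (2.1), if $J\to\infty$ and $J/n\to0$, take $K=J$, so that $\kappa=1$. The explicit estimator $\tilde\theta_{g_0}$ divides the mean squared error by more than 10, and no safe estimator divides it by 20. If $J/n\to\infty$, take $K=0$. Then no safe estimator gains anything, although $\hat\theta$ has the same gaussian limit in both cases. ∎

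**Remark 1.** The limit in the definition of safety cannot be dropped. For fixed $N$ and $T$, the only estimator that is never worse than $\hat\theta$ is $\hat\theta$ itself (Lemma 3). The sample mean is thus admissible at every sample size, but asymptotically inadmissible. ∎

## 4 Three-Way Clustering

Consider $n\times n\times n$ arrays
$$D_{itk}=f_n(\alpha_i,\gamma_t,\omega_k,\varepsilon^1_{it},\varepsilon^2_{ik},\varepsilon^3_{tk},\varepsilon_{itk})$$
with independent i.i.d. latent families and a finite positive variance. Define relative risk and safety as before, with the supremum taken over all such laws. For a tensor $\Theta\in\mathbb R^{J\times J\times J}$, write $\Theta(x,y,z)$ for its trilinear form.

**Theorem 3** (Unbounded Gains). *There are a safe estimator and nonzero tensors $\Theta_n$ such that the relative risk tends to zero under $D_{itk}=\theta+\Theta_n(\alpha_i,\gamma_t,\omega_k)$ with standard normal factor vectors.*

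No sequence of gaussian bilinear models has this property, whatever its loadings (Remark 2 in Appendix C). The intuition is as follows. Factor means of length $J^{1/4}$, in units of their standard errors, cannot be detected reliably. A $J\times J$ matrix of unit Frobenius norm has operator norm at least $J^{-1/2}$, so such means can move $\theta$ by a full standard error. A tensor of unit Frobenius norm can have operator norm of order $J^{-1}$. Such means then move $\theta$ by only $O(J^{-1/4})$ standard errors.

## 5 Discussions

Asymptotic gaussianity of a two-way clustered mean can come from independent cell noise or from many learnable factors. The two sources produce the same limit law for $\hat\theta$ but different estimation problems. In the second case, the variance targeted by the TWCR standard error is more than ten times the mean squared error of a safe estimator.

Our results have limits. They are asymptotic, and the estimator is designed for a transparent proof, so we make no claim about moderate samples. They concern point estimation and do not supply a confidence interval around $\tilde\theta_g$. The guarantee is nonparametric, but we compute the gain only in gaussian factor models. We do not have a closed form for $\rho^*$, and we do not determine the bound in model (2.1) when $J$ is fixed or proportional to $n$.

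# Appendix

The letter $C$ denotes constants that do not depend on the sample size or the law.

## A Auxiliary Results

**Proof of Lemma 1.** We have
$$Z_1-Z_2+g_0(u+Z)=\max(Z_1,c-u_1)-\max(Z_2,c-u_2).$$
The two maxima are independent and have nonnegative means. Hence $R(g_0,u)\le\psi(c-u_1)+\psi(c-u_2)$, where
$$\psi(k)=E[\max(Z_1,k)^2]=1+(k^2-1)\Phi(k)+k\Phi'(k).$$
Since $\psi'(k)=2k\Phi(k)$ and $\psi(-\infty)=\psi(c)=1$, we have $\psi\le1$ on $(-\infty,c]$. Thus $g_0$ is feasible. It is clearly regular, and
$$\rho(g_0)=1-\{c\Phi(c)+\Phi'(c)\}^2=0.0938\ldots$$

For the lower bound, let $g$ be feasible and put $d(z)=z_1-z_2+g(z)$. Let $t=2.5$, $L_j=e^{tZ_j-t^2/2}$, and $h_j=\min(L_j,e^{2.5})$. Feasibility at $(t,0)$ says that $E[(d(Z)-t)^2L_1]\le2$. By Cauchy–Schwarz,
$$E[h_1d(Z)]\ge tE[h_1]-(2E[h_1^2/L_1])^{1/2}=:q.$$
Feasibility at $(0,t)$ likewise gives $-E[h_2d(Z)]\ge q$. Adding the two inequalities and applying Cauchy–Schwarz again gives $q\le\{\rho(g)Var(h_1)\}^{1/2}$. Now
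$$\begin{aligned}E[h_1]&=\Phi(-0.25)+e^{2.5}\Phi(-2.25)\approx0.5502,\\ E[h_1^2/L_1]&=\Phi(-0.25)+e^{11.25}\Phi(-4.75)\approx0.4795,\\ E[h_1^2]&=e^{6.25}\Phi(-2.75)+e^5\Phi(-2.25)\approx3.358.\end{aligned}$$
Therefore $q>0.396$, $Var(h_1)<3.06$, and $\rho(g)>0.0512$. ∎

We will use the following consequence of convexity and $R(0,u)=2$:
$$R(pg,u)-2\le p\{R(g,u)-2\},\qquad 0\le p\le1.\tag{A.1}$$

**Lemma 2.** *For every $\epsilon>0$, there is a regular $g$ with $\sup_{u\ge0}R(g,u)\le2+\epsilon$ and $\rho(g)\le\rho^*+\epsilon$.*

*Proof.* Start from a feasible $g$ with $\rho(g)$ close to $\rho^*$. Feasibility implies
$$E[g(u+Z)^2]\le8\quad\text{for all }u\ge0.\tag{A.2}$$
Let $g_1(x)=E[g(x+h)]$, where $h$ has a smooth density supported in $[a,2a]^2$. By Jensen's inequality, $R(g_1,u)\le E[R(g,u+h)]\le2$. Moreover, $R(g,v)\to R(g,0)$ as $v\to0$ in $[0,1]^2$. This follows from dominated convergence, using (A.2) and $e^{v'z}\le\sum_{k\in\{0,1\}^2}e^{k'z}$. Fix a small $a>0$.

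For $u\ge0$ and $j=1,2$,
$$E[g_1(u+Z)^21\{u_j+Z_j<-L\}]\le e^{-aL}E[g(u+h+Z)^2e^{-aZ_j}]\le8e^{-aL+a^2/2},$$
because the tilt lowers the $j$th mean by $a\le h_j$. Let $g_2$ be $g_1$ times a Lipschitz cutoff that equals one on $[-L,\infty)^2$ and zero outside $[-L-1,\infty)^2$. For large $L$, this changes the risk by a uniformly small amount. By (A.2), the integrals of $g^2$ over unit squares in $[-L-2,\infty)^2$ are uniformly bounded. Hence $g_2$ is bounded and Lipschitz.

Finally, let $g_3(x)=g_2(x)\chi(|x|/L')$. It is Lipschitz with compact support, so it is regular. Also
$$|g_3(u+Z)-\chi(|u|/L')g_2(u+Z)|\le\|g_2\|_\infty|Z|/L'.$$
Take $L'$ large and apply (A.1). ∎

The next lemma adapts the stepwise Bayes argument of Meeden, Ghosh and Vardeman (1985).

**Lemma 3.** *Fix $N$ and $T$. If $RR(\tilde\theta,P)\le1$ for all $P\in\mathcal P_{NT}$, then $\tilde\theta=\hat\theta$.*

*Proof.* Let $h=\tilde\theta-\hat\theta$. It vanishes at constant matrices, as one sees from two-valued i.i.d. arrays by sending the probability of one value to zero. Suppose that $h\neq0$ somewhere. Choose such a matrix with $k$ distinct rows and $l$ distinct columns, with $k+l$ minimal. Let $F$ be the $k\times l$ matrix left after deleting repetitions.

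Generate an array by sampling rows and columns of $F$ with probability vectors $p$ and $q$. By minimality, $h=0$ unless every row and column of $F$ is sampled. Thus
$$0\ge\sum\ \prod_a p_a^{N\hat p_a}\prod_bq_b^{T\hat q_b}\,\{h^2+2h(\hat p'F\hat q-p'Fq)\},$$
where the sum is over the samples whose frequencies $\hat p,\hat q$ are all positive. Integrate over the two simplices against $\prod_ap_a^{-1}\prod_bq_b^{-1}$. Each weight becomes a finite multiple of a product of Dirichlet densities with means $\hat p$ and $\hat q$. The cross terms vanish and the remaining sum is positive, a contradiction. ∎

**Lemma 4.** *Under Assumption 1, let $\Omega_k=\phi^2I_k+\sum_{j>K}\lambda_j^2\gamma_{\cdot j}\gamma_{\cdot j}'$, where $\gamma_{\cdot j}=(\gamma_{tj})_{t\le k}$. If $k\le n$, then $\|\Omega_k-(1-\kappa_n)I_k\|\to0$ in probability.*

*Proof.* For a unit vector $v$, the variable $v'\Omega_kv-(1-\kappa_n)$ is a sum of independent centered $\chi^2_1$ variables with weights $\lambda_j^2$, $j>K$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt n\lambda_{K+1}+n\lambda_{K+1}^2)$ with probability at most $2e^{-3n}$. Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points. ∎

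## B Proof of Theorem 1

By scale equivariance, assume $\sigma=1$. Then $E[s^2]=(1-1/m)^2E[e_{11}^2]\le1$. Let
$$W=(N'T')^{-1/2}\sum_{i,t>m}(D_{it}-\theta).$$
Comparing each of the three components in (3.1) gives $E[W^2]\le1$ and
$$E[(W-\sqrt{NT}(\hat\theta-\theta))^2]\le Cm/n.$$
It therefore suffices to study $W+s\chi(\hat\Delta/\delta)G$, where $G=\tau g(H/\tau)$.

In Steps 1–4 we condition on the pilot variables $(\alpha_i,\gamma_t,\varepsilon_{it})_{i,t\le m}$. This does not affect the law of $W$. The vector $x_i$ is a function of $(\alpha_i,\varepsilon_{i1},\dots,\varepsilon_{im})$, and $y_t$ is a function of $(\gamma_t,\varepsilon_{1t},\dots,\varepsilon_{mt})$. They thus form two independent i.i.d. samples.

Let $\Sigma_x,\Sigma_y$ be their covariances, $\Sigma=\Sigma_x+\Sigma_y$, and $\beta=s^{-1}E[e_{it}x_i'y_t]$. Define $\Delta$ like $\hat\Delta$, with these population quantities. Note that $2\tau^2=\|S\|_F^2\le1$.

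**Step 1: Moment bounds.** Let $k$ and $l$ run over the rows and columns outside the pilot. Put $z_i=(x_i-E[x_i])/\sqrt{N'}$, $z_t=(y_t-E[y_t])/\sqrt{T'}$, and $\Sigma_k=Var(z_k)$. Then $|z_k|\le\ell:=Cn^{-1/4}$. Define
$$u_1,u_2=\tfrac14|\sqrt{N'}E[x_i]\pm\sqrt{T'}E[y_t]|^2\ge0.$$
Expanding the squares gives
$$H_j=u_j+\sqrt{u_j}\,\zeta_j+Q_j,\qquad Q=\sum_{k<l}c_{kl}z_k'z_l\in\mathbb R^2.\tag{B.1}$$
Here $\zeta_j$ is the inner product of $\sum_iz_i\pm\sum_tz_t$ with a nonrandom unit vector. The coefficient $c_{kl}$ equals $\frac{N'}{2(N'-1)}(1,1)$ for two rows, $\frac{T'}{2(T'-1)}(1,1)$ for two columns, and $\frac12(1,-1)$ for a row and a column.

Rosenthal's inequality gives $\|\zeta_j\|_8\le C(\|\Sigma\|^{1/2}+\ell)$. Let $v_k=z_k'\Sigma z_k$, so that $v_k\le\ell^2\|\Sigma\|$ and $\sum_kE[v_k]=\|\Sigma\|_F^2$. If $d_k=\sum_lc_{kl}z_k'z_l$, with the sum over any set of indices $l\ne k$, then
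$$E[|d_k|^2\mid z_k]\le Cv_k,\qquad E[|d_k|^4\mid z_k]\le C(v_k^2+\ell^4v_k).\tag{B.2}$$

View $Q_j$ as a martingale in $k$. Its $k$th conditional variance is $|\Sigma_k^{1/2}\sum_{l<k}c_{kl,j}z_l|^2$. Expanding the fourth moment shows that this has $L^2$ norm at most $C(\operatorname{tr}\Sigma_k\Sigma+\ell^2\|\Sigma_k\|)$. The martingale Rosenthal inequality and (B.2) then yield $\|Q_j\|_4\le C(1+\|\Sigma\|_F)$.

Since $u_j+\sqrt{u_j}\zeta_j\ge-\zeta_j^2/4$, regularity of $g$ gives $|G|\le C(\tau+\zeta_1^2+\zeta_2^2+|Q|)$. Hence
$$\|G\|_4\le C(1+\|\Sigma\|_F).\tag{B.3}$$

**Step 2: Replacing $\hat\Delta$ by $\Delta$.** The matrices $\hat\Sigma_x,\hat\Sigma_y$ are U-statistics whose kernels have Frobenius norm at most $2\delta^2\sqrt n$. Therefore
$$E\|\hat\Sigma_x-\Sigma_x\|_F^4+E\|\hat\Sigma_y-\Sigma_y\|_F^4\le C\delta^8.$$
The statistic $s\hat\beta$ is the average of $e_{it}(x_i-x_{i'})'(y_t-y_{t'})$ over $i\ne i'$ and $t\ne t'$. Each term has mean $s\beta$ and second moment at most $16\delta^4n$. Only a fraction $O(1/n)$ of the pairs of terms are dependent. Hence $E[(\hat\beta-\beta)^2]\le C\delta^4/s^2$.

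Write $\hat p=\chi(\hat\Delta/\delta)$, $p=\chi(\Delta/\delta)$, and $\Gamma=\|\Sigma_x\|_F+\|\Sigma_y\|_F$. If $\Gamma\le4$, then (B.3) and $|\hat p-p|\le1$ give
$$s^2E[(\hat p-p)^2G^2]\le Cs^2\|\hat p-p\|_2\le C\delta(1+s^2).$$
If $\Gamma>4$ and $\delta\le1/2$, then $p=0$, and $\hat p>0$ requires $\|\hat\Sigma_x\|_F+\|\hat\Sigma_y\|_F\le3$. This event has probability at most $C\delta^8/\Gamma^4$. By (B.3), the same bound holds. Since $E[s^2]\le1$, we may replace $\hat p$ by $p$, uniformly in the law.

**Step 3: The second moment of $G$.** We claim that, uniformly over laws and pilot values with $p>0$,
$$E[G^2]=\tau^2E[g(u/\tau+Z)^2]+o(1),\tag{B.4}$$
$$E[WG]=s\tau^2E[(Z_1-Z_2)g(u/\tau+Z)]+o(1+s).\tag{B.5}$$
It suffices to consider an arbitrary sequence with $\Delta\to0$. Then $\|\Sigma\|\to0$ and $\|\Sigma\|_F\le C$. Passing to a subsequence, assume that $\tau\to\tau_0$ and that each $u_j$ either is bounded or diverges.

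If $u_j$ is bounded, then $\sqrt{u_j}\zeta_j\to0$ in $L^2$. If $u_j\to\infty$, use $H_j\ge u_j/2-\zeta_j^2/2+Q_j$ and Step 1. They show that both $(c_g-H_j)_+$ and $(c_g-u_j-Q_j)_+$ tend to zero in $L^2$. By regularity,
$$G-F(Q)\to0\ \text{ in }L^2,\qquad\text{where }F(q)=\tau g((u+q)/\tau).$$
The functions $F$ are uniformly Lipschitz, with $|F(0)|\le C\tau$.

From (B.1),
$$Var(Q_j)=\tfrac18\|\Sigma_x+\Sigma_y\|_F^2+o(1)\to\tau_0^2,$$
$$Cov(Q_1,Q_2)=\tfrac18\|\Sigma_x-\Sigma_y\|_F^2+o(1)\to0.$$
If $\tau_0=0$, then $G\to0$ in $L^2$ and both claims follow. Suppose that $\tau_0>0$.

We use Proposition 3.2 of de Jong (1987). It concerns a sum $\sum_{k<l}h_{kl}$ of completely degenerate functions of pairs of independent variables. If the variance has a positive limit, the sum is asymptotically gaussian provided that
$$\sum E[h_{kl}^4],\qquad\sum E[h_{kl}^2h_{kl'}^2],\qquad\sum E[h_{kl}h_{lk'}h_{k'l'}h_{l'k}]$$
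all tend to zero, the sums being over distinct indices. For a linear combination of $Q_1$ and $Q_2$, the first two sums are at most $C\sum_kE[v_k^2+\ell^4v_k]\to0$. The third is at most
$$C\sum|\operatorname{tr}(\Sigma_k\Sigma_l\Sigma_{k'}\Sigma_{l'})|\le C\|\Sigma\|^2\|\Sigma\|_F^2\to0$$
in absolute value. Thus $Q\to\tau_0Z$ in law. Its fourth moments are bounded, so (B.4) follows.

**Step 4: The covariance of $W$ and $G$.** The error $W$ need not be asymptotically gaussian, so we compute the Hoeffding projections of $F(Q)$ instead. Mollifying $g$ changes it by an arbitrarily small amount in the supremum norm. We may therefore assume that $F$ has bounded derivatives of orders one to three.

Let $F_k$ denote the first-order projections of $F(Q)$, and let $F_{it}$ denote the second-order projection on row $i$ and column $t$. By orthogonality,
$$E[WF(Q)]=\sqrt{\tfrac{T'}{N'}}\sum_iE[a_iF_i]+\sqrt{\tfrac{N'}{T'}}\sum_tE[b_tF_t]+\frac{\sum_{i,t}E[e_{it}F_{it}]}{\sqrt{N'T'}}.\tag{B.6}$$

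Write $Q=Q^k+d_k$, where $Q^k$ omits the terms involving $z_k$. Taylor's theorem and (B.2) give
$$E[F(Q)\mid z_k]=E[F(Q^k)]+z_k'\pi_k+O(v_k).$$
The vector $\pi_k$ is nonrandom, and $|\pi_k|\le C\|\Sigma\|^{1/2}$ by Cauchy–Schwarz. Hence
$$\sum_kE[F_k^2]\le C(\|\Sigma\|^2+\ell^2)\to0.\tag{B.7}$$

Next write $Q=Q^{it}+d_i+d_t+q$. Here $q=\frac12(1,-1)z_i'z_t$, while $d_i$ and $d_t$ collect the other terms involving $z_i$ and $z_t$. Then
$$\begin{aligned}F(Q)={}&F(Q^{it}+d_i)+F(Q^{it}+d_t)-F(Q^{it})\\&+\nabla F(Q^{it})'q+d_i'\nabla^2F(Q^{it})d_t+r,\end{aligned}$$
$$|r|\le C|q|(|q|+|d_i|+|d_t|)+C|d_i||d_t|(|d_i|+|d_t|).$$
The first three terms have zero projection on $(i,t)$. Given $(z_i,z_t)$, the remaining terms have the following conditional means.

- The gradient term gives $\frac12(\vartheta+O(\ell))z_i'z_t$, where $\vartheta=E[\partial_1F(Q)-\partial_2F(Q)]$.
- The Hessian term gives $z_i'B_{it}z_t$, where $B_{it}$ is nonrandom and $\|B_{it}\|\le C\|\Sigma\|$ by Cauchy–Schwarz. Its second moment is at most $C\|\Sigma\|^2\|\Sigma\|_F^2/(N'T')$.
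- By (B.2), the remainder gives at most $C\ell(|q|+\sqrt{v_iv_t})$ in absolute value.

The sums $\sum_{i,t}E|q|^2$ and $\sum_{i,t}E[v_iv_t]$ are bounded, and projections contract the $L^2$ norm. Therefore
$$\sum_{i,t}E[(F_{it}-\tfrac12\vartheta z_i'z_t)^2]\to0.\tag{B.8}$$
Insert (B.7) and (B.8) into (B.6), and apply Cauchy–Schwarz with $\sigma=1$. This gives $E[WF(Q)]=\frac12s\beta\vartheta+o(1)$. We have $\beta=2\tau^2+o(1)$. By Step 3 and gaussian integration by parts, $\vartheta=E[(Z_1-Z_2)g(u/\tau+Z)]+o(1)$. This proves (B.5).

**Step 5: Proof of part (i).** By (B.4) and (B.5), the conditional second moment of $W+spG$ is
$$E[W^2]+s^2\tau^2\{R(pg,u/\tau)-2\}+o(1+s^2).\tag{B.9}$$
Apply (A.1), and average over the pilot using $2\tau^2\le1$ and $E[s^2]\le1$.

**Step 6: Proof of part (ii).** Put $\epsilon=1/(\sqrt m\lambda_K)\to0$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Note that $K/m\le\epsilon^2$. The $e_{it}$ have bounded fourth moments, so $m^{-2}\sum_{i,t\le m}e_{it}^2\to1$ in $L^2$. This average is at least $s^2$, and $E[s^2]\to1$. Hence $s^2\to1$ in $L^1$.

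Write $M=A\Lambda B'+\Xi$, where $A=m^{-1/2}\Pi(\alpha_{ij})_{i\le m,j\le K}$ and $B$ is defined likewise from the $\gamma_{tj}$. Standard bounds for gaussian matrices and Lemma 4 give, in operator norm,
$$A'A=I+O_P(\epsilon),\qquad B'B=I+O_P(\epsilon),\qquad\Xi=O_P(m^{-1/2}).$$
By Weyl's inequality and (3.2), exactly $K$ singular values are retained with probability tending to one. They satisfy $sS_{jj}=\lambda_j(1+O_P(\epsilon))$ uniformly in $j$. In particular, $2\tau^2=\kappa_n/s^2+O_P(\epsilon)$.

Define the $K\times K$ matrices $O_1=\Lambda B'V(sS)^{-1}$ and $O_2=\Lambda A'U(sS)^{-1}$. From $MV=sUS$ and $M'U=sVS$, we get $AO_1=U+O_P(\epsilon)$ and $BO_2=V+O_P(\epsilon)$. Hence $O_1$ and $O_2$ are orthogonal up to $O_P(\epsilon)$, and $A'U=O_1+O_P(\epsilon)$.

Given the pilot, $x_i^0$ is the sum of $S^{1/2}O_1'(\alpha_{ij})_{j\le K}$ and an independent centered gaussian vector. Its covariance is
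$$\Sigma_x^0=S^{1/2}\big\{O_1'O_1+m^{-1}(sS)^{-1}V'\Omega_mV(sS)^{-1}\big\}S^{1/2}=S^{1/2}\{I+O_P(\epsilon)\}S^{1/2}.$$
Thus $\|\Sigma_x^0-S\|_F=O_P(\epsilon)$ and $\operatorname{tr}\Sigma_x^0=O_P(\sqrt K)$. The same holds for $y_t^0$. Bounding the contribution of the factors $j>K$ by Bessel's inequality, we have, given the pilot,
$$E[e_{it}x_i^{0\prime}y_t^0]=\operatorname{tr}(\Lambda O_1SO_2')+O_P(\lambda_{K+1}\sqrt K)=\kappa_n/s+O_P(\epsilon).$$
The last equality uses $sSO_2'=U'A\Lambda=(O_1'+O_P(\epsilon))\Lambda$.

It remains to account for the truncation. By symmetry, $x_i$ and $y_t$ have mean zero, so $u=0$. By Markov's inequality, the conditional probability $\pi$ that $x_i^0$ or $y_t^0$ is truncated is $O_P(\epsilon/\delta^2)$. Cauchy–Schwarz gives $0\preceq\Sigma_x^0-\Sigma_x\preceq\sqrt{3\pi}\,\Sigma_x^0$, and likewise for $y_t$. The cross moment changes by at most $\|x_i^{0\prime}y_t^0\|_4\pi^{1/4}=O_P(\pi^{1/4})$. Therefore
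$$\Delta=O_P(\lambda_1+\epsilon^{1/4}\delta^{-1/2})=o_P(\delta).$$
Thus $p=1$ with probability tending to one. The risks $R(pg,\cdot)$ are uniformly bounded on $[0,\infty)^2$, so the mean of (B.9) tends to $1+\frac\kappa2\{R(g,0)-2\}=1-\kappa+\kappa\rho(g)$. ∎

## C Proof of Theorem 2

**Attainment.** If $\kappa=0$, use $\hat\theta$. Otherwise, let $g_k$ be given by Lemma 2 with $\epsilon=1/k$, and apply Theorem 1 to each $g_k$. If $k$ diverges slowly enough with $n$, then $\tilde\theta_{g_k}$ is safe and its relative risk has upper limit at most $1-\kappa+\kappa\rho^*$.

**Lower bound.** By symmetry and equivariance, assume that $T\le N$ and that the intercept is zero. Let $\tilde\theta$ be safe, and pass to a subsequence along which its relative risk converges to the lower limit.

For $\mu,\nu\in\mathbb R^K$, let $P_{\mu,\nu}$ give the strong factors the means $\mu/\sqrt N$ and $\nu/\sqrt T$. Under this law,
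$$\sqrt{NT}\,\theta=\mu'\Lambda\nu,\qquad\sigma^2=1+|\Lambda\mu|^2+|\Lambda\nu|^2.$$

Let $D^w$ be the part of the array formed by the weak factors and the noise. Given the weak column factors, its rows are i.i.d. $N(0,\Omega_T)$. Let $\xi$ be the generalized least squares estimate of a common mean from $D^w$, with $\xi=0$ if $\Omega_T$ is singular. Conditionally, $\xi$ is centered, independent of $D-\xi\mathbf 1\mathbf 1'$, and has variance at least $\lambda_{\min}(\Omega_T)/(NT)$. Put $h_n=\sqrt{NT}\,\tilde\theta(D-\xi\mathbf 1\mathbf 1')$. Equivariance yields
$$NT\,E_{\mu,\nu}[(\tilde\theta-\theta)^2]=NT\,E[\xi^2]+E_{\mu,\nu}[(h_n-\mu'\Lambda\nu)^2].\tag{C.1}$$
The first term on the right does not depend on $(\mu,\nu)$. Its lower limit is at least $1-\kappa$ by Lemma 4. This settles the case $\kappa=0$.

Suppose that $\kappa>0$, and put $\tau^2=\kappa_n/2$. For $u\ge0$, draw $(\mu,\nu)$ with independent fair signs so that
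$$\frac{\mu_j+\nu_j}{\sqrt2}=\pm p_{1j},\qquad\frac{\mu_j-\nu_j}{\sqrt2}=\pm p_{2j},\qquad p_{kj}^2=\frac{u_k\lambda_j}{\tau}.$$
For every choice of signs, $\mu'\Lambda\nu=\tau(u_1-u_2)$ and $\sigma^2=1+O(\lambda_1)$.

Let $X_{1j},X_{2j}=(\sqrt N\bar\alpha_j\pm\sqrt T\bar\gamma_j)/\sqrt2$. These are i.i.d. standard normal under $P_{0,0}$. The likelihood ratio of the mixture, for the latent variables, is
$$L_n(u)=\prod_{k=1}^2\prod_{j=1}^Ke^{-p_{kj}^2/2}\cosh(p_{kj}X_{kj}).$$
We have $\sum_jp_{kj}^4=2u_k^2$, $\max_jp_{kj}\to0$, and $\log\cosh x=x^2/2-x^4/12+O(x^6)$. Therefore
$$\log L_n(u)=u'Z_n-|u|^2/2+o_P(1),\qquad Z_{nk}=\frac1{2\tau}\sum_{j=1}^K\lambda_j(X_{kj}^2-1),$$
and $Z_n\to N(0,I_2)$ in law by Lyapunov's theorem.

Safety and (C.1) imply that, for each $u\ge0$,
$$\limsup E_{0,0}[(h_n/\tau-u_1+u_2)^2L_n(u)]\le\frac{\kappa}{\kappa/2}=2.$$
Taking $u=0$ shows that $h_n$ is tight. Along a further subsequence, $(h_n/\tau,Z_n)\to(h,Z)$ in law. By Fatou's lemma,
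$$E[(h-u_1+u_2)^2e^{u'Z-|u|^2/2}]\le2\quad\text{for all }u\ge0.$$
By Jensen's inequality, $g(z)=E[h\mid Z=z]-z_1+z_2$ is feasible, and $E[h^2]\ge R(g,0)\ge2\rho^*$. Hence $\liminf E_{0,0}[h_n^2]\ge\kappa\rho^*$. Substituting into (C.1) completes the proof. ∎

**Remark 2.** Consider any gaussian bilinear model with finitely many factors, $\phi=0$, and $\sum_j\lambda_j^2=1$. Apply the same mixture to all its factors, with $u=(4,0)$. Then $\sqrt{NT}\theta=2\sqrt2$, $\sigma^2\le1+4\sqrt2$, and $E[L_n^2]=\prod_j\cosh(p_{1j}^2)\le e^{16}$. Since $2\sqrt2-(1+4\sqrt2)^{1/2}>0.24$, a safe estimator eventually has $E[\sqrt{NT}\tilde\theta L_n]>0.24$. By Cauchy–Schwarz, its relative risk is at least $0.24^2e^{-16}$, whatever the loadings. ∎

## D Proof of Theorem 3

For each large $J$, we construct a location equivariant estimator and a fixed model $P_J$ of the stated form such that
$$\limsup_n\sup_PRR^{1/2}\le1+\epsilon_J,\qquad\limsup_nRR(\cdot,P_J)^{1/2}\le\epsilon_J,\tag{D.1}$$
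where $\epsilon_J\to0$. Letting $J$ diverge slowly with $n$ then proves the theorem.

Let $\|\Theta\|$ be the maximum of $\Theta(x,y,z)$ over unit vectors. By a net argument, a tensor with i.i.d. standard normal entries has $\|\Theta\|=O_P(\sqrt J)$, while its Frobenius norm is of order $J^{3/2}$. After normalizing, we obtain an absolute constant $c_0$ and a tensor $\Theta_0$ with $\|\Theta_0\|_F=1$, $\|\Theta_0\|\le c_0/(2J)$, and all three $J\times J^2$ unfoldings of rank $J$. Let $P_J$ be the model with this tensor.

**The estimator.** Let $m=\lfloor\sqrt n\rfloor$ and $n'=n-m$. Let $h_i\in\mathbb R^{m^2}$ be the slice $(D_{itk})_{t,k\le m}$ minus its own average. Let $V$ and $S$ contain the leading $J$ eigenvectors and eigenvalues of $m^{-1}\sum_{i\le m}h_ih_i'$. For $i>m$, put $x_i=S^{-1/2}V'h_i$, replaced by zero if its length exceeds $\log n$. Define $y_t$ and $z_k$ in the same way. If any of the three matrices $S$ is singular, report $\hat\theta$.

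Let $X=\sqrt{n'}(\bar x,\bar y,\bar z)\in\mathbb R^{3J}$. Let $\hat\Sigma$ be block diagonal, with the three sample covariances as blocks, and let
$$\hat\Theta=(n'-1)^{-3}\sum_{i,t,k>m}D_{itk}\,(x_i-\bar x)\otimes(y_t-\bar y)\otimes(z_k-\bar z).$$
The estimator is $\hat\theta-n^{-3/2}F(X,\hat\Theta,\hat\Sigma)$, where $F=0$ if $\Theta=0$ and otherwise
$$F(X,\Theta,\Sigma)=\chi(8\|\Sigma-I\|)\ \chi\Big(\frac{J\|\Theta\|}{c_0\|\Theta\|_F}\Big)\ \chi\Big(\frac{\big||X|^2-\operatorname{tr}\Sigma\big|}{J^{0.55}}\Big)\ \Theta(X).$$

**Reduction to population quantities.** Normalize $n^3Var(\hat\theta)=1$. As in Appendix B, we may replace $n^{3/2}(\hat\theta-\theta)$ by $W=n'^{-3/2}\sum_{i,t,k>m}(D_{itk}-\theta)$. Condition on the latent variables whose indices are all at most $m$. The $x_i$, $y_t$ and $z_k$ then form three independent i.i.d. samples. Write $X=\mu+\xi$, where $\xi$ has mean zero and covariance $\Sigma$. Let
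$$\Theta=E[D_{itk}\,(x_i-Ex_i)\otimes(y_t-Ey_t)\otimes(z_k-Ez_k)]=E[\hat\Theta].$$

The centering in $\hat\Theta$ removes every Hoeffding component of $D_{itk}$ that involves at most two indices. What remains has variance at most one. As in Step 2 of Appendix B, $\hat\Theta-\Theta$ and $\hat\Sigma-\Sigma$ are $O(n^{-1/2}\log^3n)$ in $L^2$. Also $\|\Theta\|_F=O(\log^3n)$.

The function $F$ vanishes unless $|X|^2\le6J$. For fixed $J$, it is Lipschitz in $\Theta$, and Lipschitz in $(X,\Sigma)$ with a constant proportional to $\|\Theta\|_F$. We may therefore replace $(\hat\Theta,\hat\Sigma)$ by $(\Theta,\Sigma)$, uniformly in the law.

There is nothing more to prove unless the first two cutoffs are positive. In that case $\Sigma\preceq\frac54I$, and independence gives
$$E[W\Theta(\xi)]=\|\Theta\|_F^2,\qquad E[\Theta(\xi)^2]\le(5/4)^3\|\Theta\|_F^2\le2\|\Theta\|_F^2.\tag{D.2}$$
It follows that $\|\Theta\|_F\le\sqrt2$, and so $\|\Theta\|\le C/J$. It also follows that $E[(W-p\Theta(\xi))^2]\le1$ for every constant $p\in[0,1]$.

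Let $u=|\mu|^2$, and let $p$ be the product of the first two cutoffs and $\chi(u/J^{0.55})$. The first half of (D.1) follows once we show that, uniformly,
$$\limsup_n\|F(\mu+\xi,\Theta,\Sigma)-p\Theta(\xi)\|_2\le\epsilon_J.\tag{D.3}$$

**Verifying (D.3).** The dimension is fixed, and $F$ is bounded and Lipschitz in $X$. The three blocks of $\xi$ are independent, have bounded fourth moments, and satisfy Lindeberg's condition. We may thus take $\xi$ to be gaussian. Outside an event of probability $O(J^{-10})$,
$$\big||X|^2-\operatorname{tr}\Sigma-u\big|\le(\sqrt u+\sqrt J)\log J.$$
The exceptional event contributes $O(1/J)$ to (D.3), since $|F|\le CJ^{3/2}$ and $\|\Theta(\xi)\|_4\le C$.

Off that event, if $u>4J^{0.55}$, then $F=p=0$. If $u\le4J^{0.55}$, then the third cutoff is within $CJ^{-0.05}\log J$ of $\chi(u/J^{0.55})$. Moreover, expanding the trilinear form gives
$$\|\Theta(\mu+\xi)-\Theta(\xi)\|_2\le C\|\Theta\|\,(u^{3/2}+u+\sqrt{uJ})\le CJ^{-0.175}.$$
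Thus (D.3) holds with $\epsilon_J=CJ^{-0.05}\log J$.

**The risk under $P_J$.** Here $h_i=M\alpha_i$ for a matrix $M$ determined by the pilot. If $Mv=0$, then $\Theta_0(v,\gamma_t-\gamma_1,\omega_k)=0$ for all $t,k\le m$. For $m>J$, the rank condition then forces $v=0$ almost surely.

Hence, before truncation, $x_i=O\alpha_i$ for a $J\times J$ matrix $O$ with $O(m^{-1}\sum_{i\le m}\alpha_i\alpha_i')O'=I$. This matrix is asymptotically orthogonal. Truncation keeps the mean at zero and is negligible in $L^2$. The same holds for $y_t$ and $z_k$. Therefore $\mu=0$ and, in probability,
$$\Sigma\to I,\qquad\|\Theta\|_F\to1,\qquad\|\Theta\|\to\|\Theta_0\|.$$
So $p=1$ with probability tending to one. By the identity in (D.2), the conditional second moment of $W-\Theta(\xi)$ tends to $1-2+1=0$. The conditional risks are bounded, so (D.3) gives the second half of (D.1). ∎
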